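# Sharp Clipping Rates for Anytime-valid Inference in Risk-inclusive Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit designs for dose-ranging trials keep allocation probabilities above a floor so that effect sizes can be monitored. Kanrar et al. (2025) state that, with a constant floor, cross-fitted intervals form an asymptotic confidence sequence (AsympCS). We let the floor decay as $n^{-\gamma}$ and find the exact limit on $\gamma$. If efficacy and covariates have $p\ge2$ moments, their ridge-based intervals, unchanged, are valid for all adaptive designs if and only if $\gamma\le(p-2)/(2p-2)$. In this range the cumulative miscoverage converges to the nominal level, even when propensities and variances do not converge. For every larger $\gamma<1$, a lower limit on the variance estimate restores validity, and its exponent is optimal. For general regression estimators, the original statement is false, even under the original sampler. Training on a thinned fold repairs it: with a constant floor and refits at doubling times, every regression estimator yields an AsympCS.

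## 1 Introduction

A dose-ranging trial must treat its participants well and measure the effect of each dose. Kanrar, Li, Ghodsi and Gamalo (2025) pursue both aims with Risk-inclusive Thompson Sampling (RiTS). Doses are allocated from posteriors for efficacy and safety, and propensities are clipped at a constant. Effect sizes are monitored with augmented inverse propensity weighted (AIPW) pseudo-outcomes, cross-fitted between odd and even participants. Their Theorem 1 states that the intervals form an AsympCS whenever the regression estimator converges in $L_2$ and is bounded in $L_{2+\eta}$. It also states that a weighted ridge estimator meets these conditions for sub-Gaussian covariates.

This result leaves four difficulties. (1) Constant clipping sends a fixed fraction of participants to inferior doses, however long the trial runs. (2) The AsympCS property does not control the probability of ever missing the effect after burn-in, on which early stopping depends. (3) The conditions are verified for one estimator, under light tails. (4) The proof conditions on the training fold, although arms in that fold depend on earlier outcomes in the evaluation fold.

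We address all four. Theorem 1 allows a vanishing floor, needs only two moments when the floor is constant, and identifies the limiting cumulative miscoverage. Theorem 2 shows that its trade-off between moments and clipping is exact. Theorem 3 shows that difficulty (4) makes the original claim about general estimators false. For those estimators we therefore change the training sample, which lets us dispense with both of the original assumptions. The ridge procedure needs no such change.

Section 1.1 reviews earlier work. Section 2 describes the procedure and the main theorem, Section 3 gives the negative results, and Section 4 discusses what remains open. All proofs are in the Appendix.

### 1.1 Related Work

**Asymptotic Confidence Sequences.** Waudby-Smith et al. (2024) introduced AsympCSs and sequential cross-fitting for independent data. They also treat martingales under Lindeberg-type conditions. Cook et al. (2024) apply this theory to adaptive experiments, with $2+\eta$ moments and regressions fitted on past data. Bibaut et al. (2022) obtain exact limiting error rates for martingales with stabilized variances. Our coverage proof follows the plan of Robbins and Siegmund (1970), combining weak convergence with a bound for late times. That bound uses the stitching method described by Howard et al. (2021).

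**Vanishing Propensities.** Liang and Bojinov (2023) give an AsympCS for a design-based estimand with bounded outcomes and floors decaying more slowly than $n^{-1/4}$. Molitor and Gold (2025) add covariates. At a fixed horizon, Li and Zhao (2026) allow exponents below $1/2$ for bounded outcomes under a variance convergence condition. Hadad et al. (2021) and Guo and Xu (2026) handle decay through reweighting or stability of the policy. For a fixed regression function, a Lyapunov calculation already suggests our threshold with strict inequality. We establish the endpoint, necessity, the range beyond it, and exact coverage with regressions that use later observations.

**Cross-fitting with Adaptive Data.** Kato et al. (2021) and Saco (2026) point out that ordinary cross-fitting loses its justification under adaptivity, and they fit on the past only. Li and Owen (2024) instead adapt separately within each fold. Our thinning step is rejection sampling, which Li et al. (2011) used to evaluate bandit algorithms offline. It is also related to the forced samples of Goldenshluger and Zeevi (2013).

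## 2 Methods

### 2.1 Framework

There are $K$ arms, and Arm 1 is placebo. Participant $i$ has profile $O_i=(X_i,\{R_i(b),S_i(b)\}_{b\le K})$, consisting of covariates in $\mathbb R^d$ and potential efficacy and safety outcomes. Profiles are i.i.d. Fix an active arm $a$, and let $\Delta=\mathbb E[R(a)-R(1)]$.

Let $\mathcal F_i$ be generated by the profiles and all randomization variables of the first $i$ participants. The logged propensity vector $q_i$ is computed from past data, $X_i$, and fresh independent randomness, such as that used for posterior draws. We require:

- **(A1) Consistency:** $R_i=R_i(A_i)$ and $S_i=S_i(A_i)$.
- **(A2) Vanishing floor:** $q_i(b)\ge\delta_i:=\delta i^{-\gamma}$ for all $b$, where $0<\delta\le1/K$ and $0\le\gamma<1$.
- **(A3) Randomization:** $\mathbb P(A_i=b\mid\mathcal F_{i-1},O_i,q_i)=q_i(b)$.

No outcome model is assumed.

### 2.2 Trial Optimization with a Vanishing Floor

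RiTS draws from Bayesian linear regressions for efficacy and safety. It sets $\tilde q_i(b)$ to the fraction of draws in which arm $b$ maximizes a weighted sum of the two predictions. Clipping at a constant gives (A2) with $\gamma=0$.

For general $\gamma$, one can take $q_i(b)=\delta_i+(1-K\delta_i)\tilde q_i(b)$. In expectation, this overrides the sampler for only $O(n^{1-\gamma})$ of the first $n$ participants. Our guarantees apply to every rule satisfying (A2)–(A3).

### 2.3 Trial Evaluation Using AsympCS

**Definition 1** (Waudby-Smith et al., 2024). Intervals $[\hat\Delta_n-L_n,\hat\Delta_n+U_n]$ form a $(1-\alpha)$-AsympCS if there are possibly unknown $L_n^*,U_n^*$ such that $L_n^*/L_n\to1$ and $U_n^*/U_n\to1$ almost surely, and
$$\mathbb P\big(\forall n:\ \Delta\in[\hat\Delta_n-L_n^*,\hat\Delta_n+U_n^*]\big)\ge1-\alpha .$$

For a moment order $p\ge2$, put
$$\gamma_p=\frac{p-2}{2p-2},\qquad s=\max\Big\{\frac12,\ \gamma+\frac{1-\gamma}{p}\Big\},\qquad r_n=n^{s-(1+\gamma)/2}.$$
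Then $\gamma<s\le(1+\gamma)/2<1$, and $s=1/2$ exactly when $\gamma\le\gamma_p$.

**Construction of the intervals.** The two folds are the odd and the even indices. At time $n$, proceed as follows.

**(Step 1) Regression.** Obtain $\hat\mu_n=(\hat\mu_n^{(b)})_{b\le K}$ from each fold in one of two ways.

- *Ridge fit.* As in Kanrar et al., take $\hat\mu_n^{(b)}(x)=\hat\beta_{b,0}+x^T\hat\beta$. For a fixed $\lambda>0$, the coefficients minimize $\sum_i (R_i-\beta_{A_i,0}-X_i^T\beta)^2/q_i(A_i)+\lambda|\beta|^2$, summed over the whole fold up to time $n$.
- *Thinned fit.* Retain participant $i$ with probability $\delta_i/q_i(A_i)$, using a fresh coin tossed once. Apply any measurable learner to the retained records $(X_i,A_i,R_i,S_i)$ of the fold. On the *doubling schedule*, the fit is refreshed only when $n$ is a power of two.

**(Step 2) Pseudo-outcomes.** With $I_{ib}=\mathbb I\{A_i=b\}/q_i(b)$, define
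$$f_i(\mu)=\mu^{(a)}(X_i)-\mu^{(1)}(X_i)+I_{ia}\{R_i-\mu^{(a)}(X_i)\}-I_{i1}\{R_i-\mu^{(1)}(X_i)\}.$$

**(Step 3) Cross-fitting.** Score every participant $i\le n$, retained or not, with the current fit from the other fold. Let $\hat\Delta_n$ be the mean score and $\hat\sigma_n^2$ the average of the two within-fold sample variances.

**(Step 4) Intervals.** For $\rho>0$ and $\kappa\ge0$, set $\hat V_n=\max\{n\hat\sigma_n^2,\kappa n^{2s}\}$ and
$$\mathcal C_n=\hat\Delta_n\pm\frac{\psi(\rho^2\hat V_n)}{n\rho},\qquad \psi(u)=\sqrt{(1+u)\log\frac{1+u}{\alpha^2}}. \tag{1}$$

With the ridge fit and $\kappa=0$, these are exactly the intervals of Kanrar et al.

For a burn-in size $m$, call $\rho=\rho_m$ *admissible* if it is $\mathcal F_m$-measurable and $\rho_m^2\hat V_m\log m=O_P(1)$. One choice is $\rho_m^2\propto1/(\hat V_m\log m)$. When $\gamma=0$, the tuning of Kanrar et al. is also admissible under the assumptions below.

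### 2.4 Validity of AsympCS

**Assumption 1.** $\mathbb E|R(b)|^p<\infty$ for all $b$, and $R(a)$ is not almost surely a function of $X$.

**Assumption 2** (ridge fit). $\mathbb E|X|^p<\infty$, $\operatorname{var}(X)$ is nonsingular, and $p>2$ if $\gamma>0$.

**Assumption 3** (thinned fit). There are fixed $\bar\mu^{(b)}\in L_p$ such that the fits from both folds satisfy $\|\hat\mu_n^{(b)}-\bar\mu^{(b)}\|_{L_2}=o(r_n)$ almost surely, for all $b$. Norms refer to the law of $X$.

**Theorem 1.** *Suppose (A1)–(A3) and Assumption 1 hold. Take any $\kappa\ge0$ if $\gamma\le\gamma_p$, and any $\kappa>0$ otherwise.*

- *(i) Use the ridge fit under Assumption 2, or a thinned fit on the doubling schedule under Assumption 3. Then $\{\mathcal C_n\}$ is a $(1-\alpha)$-AsympCS for every fixed $\rho$.*
- *(ii) In both cases, for admissible $\rho_m$,*
$$\limsup_{m\to\infty}\mathbb P(\exists n\ge m:\ \Delta\notin\mathcal C_n)\le\alpha .$$
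*The probability converges to $\alpha$ if $\kappa=0$. More generally, it does so if almost surely $n\hat\sigma_n^2\ge\kappa n^{2s}$ for all large $n$.*
- *(iii) Let $\gamma=0$ and fix $\rho$. Every thinned fit on the doubling schedule gives a $(1-\alpha)$-AsympCS, with no assumption on the learner. A thinned fit refreshed at every $n$ does so under Assumption 3.*

For a constant floor, $p=2$ suffices. Three moments permit $\gamma=1/4$, four permit $\gamma=1/3$, and sub-Gaussian data permit every $\gamma<1/2$, all without changing the original intervals.

When $\gamma=0$ and $p=2$, Assumption 3 is $L_2$ convergence with no rate. The retained records are an i.i.d. sample from an equally randomized trial (Lemma 1), so existing consistency theorems verify it directly. For example, the strongly universally consistent estimators in Györfi et al. (2002) satisfy it for every law with finite efficacy variances.

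## 3 Sharpness of the Conditions

**The clipping threshold.** Beyond $\gamma_p$, a design can neglect a small group of participants whose outcomes matter to $\Delta$. The sample variance gives no warning of this.

**Theorem 2.** *Let $\gamma_p<\gamma<1$ and $1/2\le s'<s$. There are a law $P$ satisfying Assumption 1, with $X$ uniform on $(0,1)$, and a design satisfying (A1)–(A3), for which the following hold.*

- *(i) Use the ridge fit and replace $n^{2s}$ by $n^{2s'}$ in Step 4. Almost surely, for every $\rho>0$ and $\kappa\ge0$, the intervals exclude $\Delta$ for all large $n$.*
- *(ii) Let $\alpha<1/2$. Suppose an interval based on $n$ participants has coverage at least $1-\alpha$ for all laws whose $p$-th efficacy moments are at most those of $P$. Then its length is at least $n^{s'-1}$ with $P$-probability at least $1-2\alpha-o(1)$.*

Taking $\kappa=0$ shows that $\gamma_p$ is the exact threshold for the original intervals. In this example, (1) with $\kappa>0$ has radius of order $n^{s-1}\sqrt{\log n}$. Part (ii) shows that no uniformly valid method achieves a smaller exponent across these examples.

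**The need to change the training sample.**

**Theorem 3.** *Run RiTS with two arms, equal weights on efficacy and safety, standard normal priors, unit working variances, any fixed number of posterior draws, and clipping to $[\delta,1-\delta]$ for any $\delta\in(0,1/2)$. There are a law with bounded covariate, bounded efficacy and integrable safety, and a learner using the unthinned training fold, such that:*

- *$\|\hat\mu_n^{(b)}\|_{L_{2+1/25}}\to0$ surely, for $b=1,2$;*
- *for $\kappa=0$ and every fixed $\rho$, $\mathbb P(\Delta\in\mathcal C_n)\to0$ and $\{\mathcal C_n\}$ is not an AsympCS.*

This learner satisfies Assumptions 1–2 of Kanrar et al. with $\bar\mu=0$, so the third statement of their Theorem 1 is false as written. Safety outliers in one fold shift later allocation frequencies in the other. From these shifts, the learner recovers the covariates of the outliers.

## 4 Discussion

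The number of available moments determines how quickly forced exploration can be withdrawn while keeping the original intervals. Faster withdrawal remains possible with a lower limit on the variance estimate. The results also apply to safety or utility, by substituting that endpoint for $R$.

Three questions remain. First, the guarantees are asymptotic for a fixed law and design, and do not prescribe a burn-in size for a small trial. Second, the threshold is sharp over all designs, and a particular sampler may tolerate faster decay. Third, the safety endpoint in Theorem 3 has infinite variance. We do not know whether unthinned cross-fitting with arbitrary convergent learners is valid for RiTS when all endpoints have light tails.

## Appendix: Technical Results

### A.1 Additional Details

Write $v_n=n^{2s}$, $\ell(y)=\log\log(e^ey)$ and $\|h\|=\max_b\|h^{(b)}\|_{L_2}$. For a fold $\Phi$, let $\Phi_n=\Phi\cap\{1,\dots,n\}$. Positive constants $c,C$ may change between lines. We abbreviate martingale difference sequence to MDS.

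By (A2)–(A3), for $k\ge1$,
$$\mathbb E[I_{ib}g(O_i)\mid\mathcal F_{i-1}]=\mathbb Eg,\qquad \mathbb E[|I_{ib}g(O_i)|^k\mid\mathcal F_{i-1}]\le\delta_i^{1-k}\mathbb E|g|^k. \tag{2}$$
We have $f_i(\mu+h)=f_i(\mu)+D_i(h)$, where
$$D_i(h)=(1-I_{ia})h^{(a)}(X_i)-(1-I_{i1})h^{(1)}(X_i).$$
For fixed $h$, this has mean zero given $(\mathcal F_{i-1},X_i,q_i)$, and
$$\mathbb E[D_i(h)^2\mid\mathcal F_{i-1}]\le4\|h\|^2/\delta_i. \tag{3}$$

For the ridge fit, let $\bar\mu$ be the linear fit minimizing $\sum_b\mathbb E(R(b)-\beta_{b,0}-X^T\beta)^2$. For thinned fits, take $\bar\mu$ from Assumption 3. Then $W_i=f_i(\bar\mu)-\Delta$ is an MDS. Using the fit from the fold opposite to $i$, put
$$D_{n,i}=D_i(\hat\mu_n-\bar\mu),\qquad F_{n,i}=W_i+D_{n,i},$$
$$Q_n=\sum_{i\le n}W_i^2,\qquad \hat Q_n=\sum_{i\le n}F_{n,i}^2,\qquad M_n^\Phi=\sum_{i\in\Phi_n}F_{n,i}.$$
It follows that
$$n(\hat\Delta_n-\Delta)=\sum_\Phi M_n^\Phi,\qquad n\hat\sigma_n^2=\{1+O(n^{-1})\}\Big\{\hat Q_n-\sum_\Phi\frac{(M_n^\Phi)^2}{|\Phi_n|}\Big\}. \tag{4}$$

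We consider two regimes as $m\to\infty$. In the *fixed regime*, $\rho$ is constant and $m_0=0$. In the *tuned regime*, $m_0=m$, $\rho$ is $\mathcal F_m$-measurable, and
$$\rho^2(v_m+Q_m)=O_P\big((\log m)^{-1/2}\big). \tag{5}$$
In both, define
$$y_n=1+\rho^2v_n,\qquad z_n=1+\rho^2(v_n+Q_n),\qquad \hat y_n=1+\rho^2\max\{\hat Q_n,\kappa v_n\}.$$

Besides the inequalities of Ville, Doob and Azuma, we use three standard results.

- **Strong law** (Hall and Heyde, 1980, Theorem 2.18). If $\xi_i$ is an MDS, $1\le k\le2$, $c_i\uparrow\infty$ and $\sum_i\mathbb E|\xi_i|^k/c_i^k<\infty$, then $\sum_{i\le n}\xi_i=o(c_n)$ almost surely.
- **Freedman's inequality** (Freedman, 1975). Suppose an MDS is bounded by $t$ and has total conditional variance at most $V$. Some partial sum exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2tx/3)\}$.
- **Invariance principle** (Ethier and Kurtz, 1986, Theorem 7.1.4). For each $m$, let $(\xi_{m,i})_i$ be an MDS bounded by a constant $c_m\to0$, with $\sum_i\xi_{m,i}^2=\infty$. Its partial sum at the first index where the sum of squares exceeds $u$ converges weakly, as a process in $u$, to standard Brownian motion.

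### A.2 Some Useful Lemmas

The lemmas are proved in Section A.6.

**Lemma 1** (Thinning). *The retained records of a fold are i.i.d. records from an equally randomized trial. Let $\mathcal T$ be generated by all retention indicators and retained records of that fold. For $i$ in the other fold, the variables of participant $i$ have the same conditional law given $\mathcal F_{i-1}\vee\mathcal T$ as given $\mathcal F_{i-1}$.*

Thus a thinned fit can be treated as a fixed function when summing over the other fold, using the filtration $\mathcal F_i\vee\mathcal T$.

**Lemma 2** (Lower bound on squared scores). *There is $\sigma_0>0$ such that, for every fixed $\mu$, $(f_i(\mu)-\Delta)^2\ge Z_i(\mu)$ for some $0\le Z_i(\mu)\le I_{ia}$ with $\mathbb E[Z_i(\mu)\mid\mathcal F_{i-1}]\ge\sigma_0^2$. Almost surely, for all large $n$ and all sets $J$ with $|J|\le\log n$,*
$$\sum_{i\le n,\ i\notin J}W_i^2\ge\sigma_0^2n/2 .$$

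**Lemma 3** (Truncation and a time-uniform bound). *Let $\xi_i$ be an MDS with $|\xi_i|\le(1+I_{ia}+I_{i1})Y(O_i)$ and $\mathbb EY^p<\infty$.*

*(a) We can write $\xi_i=\xi_i'+\xi_i''$, where $\xi_i'$ is an MDS, $\max_{i\le n}|\xi_i'|\le t_n$ for deterministic $t_n=o(n^s)$, and $\sum_{i\le n}|\xi_i''|=o(n^s)$ almost surely.*

*(b) Replace $Q_n$ by $\sum_{i\le n}\xi_i^2$ in $z_n$ and in (5). In either regime,*
$$\sup_{n\ge m}\frac{\rho|\sum_{i\le n}\xi_i|}{\sqrt{z_n}\,\ell(z_n)}=O_P(1).$$
*In the tuned regime, also $\rho\sum_{i\le m}\xi_i=o_P(1)$.*

Lemma 3 applies to $W_i$ and to $W_i\mathbb I\{i\in\Phi\}$.

**Lemma 4** (Few large terms). *For each $\eta\in(0,1)$ there is $\epsilon>0$ with the following property. Let $d_i$ be a finite MDS with total conditional variance at most $\epsilon^2$, and let $x\ge1$. With probability at least $1-\eta e^{-2x}$, some set $J$ satisfies*
$$|J|\le\eta x,\qquad \max_n\Big|\sum_{i\le n,\ i\notin J}d_i\Big|\le\eta\sqrt x,\qquad \sum_{i\notin J}d_i^2\le\eta .$$

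**Lemma 5** (Effect of estimating the regression). *Consider either fit in Theorem 1(i), either regime, and $\eta\in(0,1)$. For large $m$, the following holds with probability at least $1-\eta$. For every $n\ge m$ there is a set $J_n$ such that, for both folds,*
$$|J_n|\le\eta\ell(y_n),\qquad \rho\Big|\sum_{i\in\Phi_n\setminus J_n}D_{n,i}\Big|\le\eta\ell(y_n)\sqrt{y_n},\qquad \rho^2\sum_{i\le n,\ i\notin J_n}D_{n,i}^2\le\eta y_n .$$

### A.3 Proof of Theorem 1

**Part 1: Validity of AsympCS.** Work in either regime and fix $\eta_0>0$. By Lemma 3(b), there is $\Lambda\ge1$ such that, for large $m$, with probability at least $1-\eta_0$,
$$\rho\Big|\sum_{i\in\Phi_n}W_i\Big|\le\Lambda\sqrt{z_n}\,\ell(z_n)\quad\text{for both folds and all }n\ge m.$$
Intersect this event with that of Lemma 5, for a small $\eta\le\eta_0$. Also require that $\rho$ is bounded by a constant and that, for all $n\ge m$, the conclusion of Lemma 2 holds and $\max_{i\le n}W_i^2\le v_n$. For large $m$, the intersection has probability at least $1-3\eta_0$.

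We work on this event. There $z_n\le Cn^3$, so $\ell(z_n)=O(\log\log n)$ and $|J_n|\le\log n$. The constants $C$ below do not depend on $\eta$.

First, $y_n\le C\hat y_n$. This is immediate if $\kappa>0$. If $\kappa=0$, then $v_n=n$, and Lemmas 2 and 5 give $\sigma_0^2\rho^2n/2\le2\rho^2\hat Q_n+2\eta y_n$. This suffices for small $\eta$.

Separating the indices in $J_n$ also gives $\rho^2Q_n\le2\rho^2\hat Q_n+2\eta y_n+|J_n|y_n$. Hence
$$z_n\le C\ell(z_n)\hat y_n. \tag{6}$$

Next, write
$$M_n^\Phi=\sum_{\Phi_n}W_i+\sum_{\Phi_n\setminus J_n}D_{n,i}+\sum_{\Phi_n\cap J_n}(F_{n,i}-W_i). \tag{7}$$
The last sum is at most $(|J_n|\hat Q_n)^{1/2}+|J_n|\sqrt{v_n}$ in absolute value. With (6), we obtain
$$\rho|M_n^\Phi|\le C\Lambda\sqrt{\hat y_n}\,\ell(z_n)^{3/2}.$$
By (4), uniformly in $n\ge m$,
$$\rho^2|n\hat\sigma_n^2-\hat Q_n|=o(\hat y_n),\qquad 1+\rho^2\hat V_n=\{1+o(1)\}\hat y_n. \tag{8}$$
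Once $z_n$ exceeds a constant, (6) gives $\log\hat y_n\ge\frac12\log z_n$. Therefore
$$\frac{|\hat\Delta_n-\Delta|}{\text{radius of }\mathcal C_n}\le\frac{C\Lambda\,\ell(z_n)^{3/2}}{\sqrt{\log z_n}}. \tag{9}$$

For fixed $\rho$ we have $z_n\to\infty$. Since $\eta_0$ is arbitrary, the left side of (9) tends to zero almost surely. In Definition 1, take $L_n^*=U_n^*$ to be the larger of the radius and $|\hat\Delta_n-\Delta|$. This proves (i).

**Part 2: Cumulative miscoverage.** Applying (6) and (8) with $\rho=1$ gives $v_m+Q_m=O_P(\hat V_m\log\log m)$. Thus admissible tuning satisfies (5), and Part 1 applies in the tuned regime. By (9), for all sufficiently large $L$, no miss occurs on our event at a time with $z_n>L$.

Fix such an $L$ and $\zeta\in(0,1)$. Choose $\eta$ small in terms of $L$ and $\zeta$, so that in particular $J_n$ is empty whenever $z_n\le L$. By Lemmas 3 and 5, (5) and (8), outside a further event of probability $o(1)$, all these times satisfy
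$$\rho\Big|n(\hat\Delta_n-\Delta)-\sum_{m<i\le n}W_i'\Big|\le\zeta,\qquad \rho^2\Big|n\hat\sigma_n^2-\sum_{m<i\le n}W_i'^2\Big|\le\zeta. \tag{10}$$

The variables $\rho W_i'$, for $i>m$ with $\rho^2v_i\le L$, form an MDS because $\rho$ is $\mathcal F_m$-measurable. They are bounded by $\sqrt L\sup_{i>m}t_i/i^s\to0$. Append infinitely many independent signs of size $1/m$. The invariance principle shows that the partial sums, indexed by their sum of squares, converge to a Brownian motion $B$.

Since $\hat V_n\ge n\hat\sigma_n^2$ and $\psi$ is continuous and increasing, letting $\zeta\downarrow0$ in (10) yields
$$\limsup_m\mathbb P(\exists n\ge m:\Delta\notin\mathcal C_n)\le\mathbb P\big(\exists u\le L+1:|B(u)|\ge\psi(u)\big)+3\eta_0 .$$

The process $N(u)=(1+u)^{-1/2}\exp\{B(u)^2/(2+2u)\}$ is a continuous martingale that starts at one and tends to zero. Optional stopping gives $\mathbb P(\sup N\ge x)=\mathbb P(\sup N>x)=1/x$ for $x>1$. Moreover, $|B(u)|\ge\psi(u)$ exactly when $N(u)\ge1/\alpha$. This proves the upper bound.

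For the lower bound, suppose $\hat V_n=n\hat\sigma_n^2$ eventually. We have $z_m\to1$ in probability, and $z_{n+1}-z_n=o(z_n)$ by Lemma 3(a). So the last time with $z_n\le L$ has $z_n\ge L-1$, with probability tending to one.

At that time, the sum of squares in (10), multiplied by $\rho^2$, is at least $cL$ when $L$ is large. For $\kappa=0$ this follows from Lemma 2. For $\kappa>0$ it follows from $n\hat\sigma_n^2\ge\kappa v_n$ and (10). Letting $\zeta\downarrow0$ again gives
$$\liminf_m\mathbb P(\exists n\ge m:\Delta\notin\mathcal C_n)\ge\mathbb P\big(\exists u<cL:|B(u)|>\psi(u)\big)-3\eta_0 .$$
Let $L\to\infty$ and then $\eta_0\downarrow0$. This proves (ii).

**Part 3: General learners with a constant floor.** We may take $p=2$ and $\kappa=0$. Now $W_i^2$ is dominated by an integrable function of $O_i$, so $Q_n\le Cn$ eventually. Lemma 3(b) gives $\sum_{\Phi_n}W_i=O(\sqrt n\log\log n)$ almost surely.

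As in Part 1, it suffices to show that the error is of smaller order than the radius. This follows if, almost surely,
$$\liminf\hat Q_n/n>0,\qquad M_n^\Phi=o\big((\hat Q_n\log\hat Q_n)^{1/2}\big),\qquad \liminf n\hat\sigma_n^2/\hat Q_n>0. \tag{11}$$

*Refitting at every $n$.* Fix a small $\eta$. Replace $\hat\mu_n-\bar\mu$ by zero when its norm exceeds a small constant. By Assumption 3, this changes finitely many fits. By Lemma 1 and (3), Lemma 4 applies in each fold to $d_i=D_{n,i}/\sqrt n$ with $x=\log n$. Its failure probabilities are summable.

Lemma 2 then gives $\hat Q_n\ge cn$ eventually. By (7),
$$|M_n^\Phi|\le O(\sqrt n\log\log n)+\eta\sqrt{n\log n}+\sqrt{\eta\log n}\,\big(\hat Q_n^{1/2}+Q_n^{1/2}\big).$$
Since $\eta$ is arbitrary, $M_n^\Phi=o((\hat Q_n\log n)^{1/2})$. Together with (4), this proves (11).

*An arbitrary learner on the doubling schedule.* Take $\bar\mu=0$. Lemmas 1 and 2 and Azuma's inequality give $\hat Q_n\ge cn$ eventually.

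Given $(\mathcal F_{i-1}\vee\mathcal T,X_i,q_i)$, the variable $D=D_{n,i}$ has mean zero, and each of its values has probability at least $\delta$. For a large $C_0=C_0(\delta)$, it follows that conditionally
$$\mathbb E\exp(uD-C_0u^2D^2)\le1\quad\text{for all real }u.$$
Indeed, if all values of $|uD|$ are at most $1/2$, use $e^{x-x^2}\le1+x$. Otherwise the expectation is at most $(1-\delta)e^{1/(4C_0)}+\delta e^{1/2-C_0/4}\le1$.

Apply Ville's inequality to the fit made at time $2^j$, with $u=\pm2^{-k}$ and threshold $(j+1)^2(k+1)^2$. By Borel–Cantelli, for all large $j$, all $2^j\le n<2^{j+1}$ and all $k\ge0$,
$$\Big|\sum_{\Phi_n}D_{n,i}\Big|\le C_02^{-k}\sum_{\Phi_n}D_{n,i}^2+2^{k+1}\log\{(j+1)(k+1)\}.$$
Here $\sum D_{n,i}^2\le2\hat Q_n+2Q_n\le C\hat Q_n$. Taking the least $k$ with $4^k\ge\hat Q_n$ gives $M_n^\Phi=O(\hat Q_n^{1/2}\log\log\hat Q_n)$. This proves the second claim in (11). By (4), it also proves the third along times with $\hat Q_n\le n^2$.

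For the remaining times, note that $D_{n,i}\ge0$ and $D_{n,i}\le0$ each have conditional probability at least $\delta$. By Azuma's inequality, eventually each occurs at least $\delta|\Phi_n|/2$ times in the fold. Put $\bar F=M_n^\Phi/|\Phi_n|$. Whenever $\bar FD_{n,i}\le0$, we have $|\bar F|\le|F_{n,i}-\bar F|+|W_i|$.

Squaring and summing gives $|\Phi_n|\bar F^2\le C(n\hat\sigma_n^2+n)$. Hence $\hat Q_n\le C(n\hat\sigma_n^2+n)$, which proves the third claim when $\hat Q_n>n^2$. ∎

### A.4 Proof of Theorem 2

Here $s=1-(1-\gamma)(1-1/p)$. Choose $0<\nu<1/p$ and $g>1-\gamma$ such that $\theta:=1-g(1-\nu)>s'$.

Let $K=2$, and let $X\sim\mathrm U(0,1)$ and $\zeta\sim\mathrm U(-1,1)$ be independent. Set $R(1)=\zeta$ and $R(2)=\zeta+X^{-\nu}$, with safety identically zero. Put $u_i=i^{-g}$. Let $q_i(2)=\delta_i$ if $X_i\le u_i$, and $q_i(2)=1/2$ otherwise.

Since $\sum\delta_iu_i<\infty$, almost surely only finitely many participants with $X_i\le u_i$ receive Arm 2. Since $g+\theta>1$, we have $\sum u_i/i^\theta<\infty$. By Kronecker's lemma, only $o(n^\theta)$ participants $i\le n$ have $X_i\le u_i$.

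The realized inverse propensities are therefore eventually at most 2. The normalized ridge Gram matrices have a positive definite limit, and the ridge coefficients stay bounded.

The variables $f_i(0)\mathbb I\{X_i>u_i\}$ are independent, have bounded variances, and have means $\Delta-i^{\theta-1}/(1-\nu)$. As $\theta>1/2$, their centered sum is $o(n^\theta)$. The remaining terms $f_i(0)$ are eventually bounded, so they contribute $o(n^\theta)$.

For each of the three basis functions $h$ of the ridge model, $D_i(h)\mathbb I\{X_i>u_i\}$ is a bounded MDS, and the remaining terms $D_i(h)$ are eventually bounded. Thus the fold sums of $D_i(h)$ are $o(n^\theta)$. Altogether, almost surely,
$$n(\hat\Delta_n-\Delta)=-\frac{1+o(1)}{\theta(1-\nu)}\,n^\theta .$$
Also $n\hat\sigma_n^2=O(n)$, because $\mathbb EX^{-2\nu}<\infty$. So $n$ times the radius is $O(n^{s'}\sqrt{\log n})=o(n^\theta)$. This proves (i).

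For (ii), obtain $P_n$ from $P$ by replacing $X^{-\nu}$ with $X^{-\nu}\mathbb I\{X>u_n\}$. This does not increase the $p$-th moments. The first $n$ observations can be coupled to agree except with probability at most $u_n\sum_{i\le n}\delta_i\to0$.

The two effect sizes differ by $n^{\theta-1}/(1-\nu)\ge n^{s'-1}$. Under $P$, the interval contains both with probability at least $1-2\alpha-o(1)$. ∎

### A.5 Proof of Theorem 3

Let $X,R(1),R(2)$ be independent and uniform on $[-1,1]$, so that $\Delta=0$. With an independent random sign $\zeta$, set
$$S(1)=0,\qquad S(2)=X+\zeta|X|^{-3/4}.$$
Write $\tilde O(t^c)$ for a quantity that is almost surely $O(t^{c+\epsilon})$ for every $\epsilon>0$.

**Part 1: Allocations reveal the accumulated safety noise.** Define
$$\varepsilon_i=\mathbb I\{A_i=2\}\zeta_i|X_i|^{-3/4},\qquad G_t=\sum_{i\le t}\varepsilon_i.$$
The $\varepsilon_i$ form an MDS with bounded moments of each order below $4/3$. Hence $G_t=\tilde O(t^{3/4})$.

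Put $x_i=(1,X_i)^T$. The posterior precision for arm $b$ is $\Omega_{b,t}=\mathrm{Id}+\sum_{i\le t}\mathbb I\{A_i=b\}x_ix_i^T$. Clipping and Azuma's inequality show that its smallest eigenvalue is eventually at least $ct$. All posterior draws are consequently within $\tilde O(t^{-1/2})$ of their means.

The efficacy and safety posterior means sum to $\Omega_{b,t}^{-1}\sum_{i\le t}\mathbb I\{A_i=b\}x_i(R_i+S_i)$. For Arm 1 this is $\tilde O(t^{-1/2})$. Since $X_i\varepsilon_i$ is a bounded MDS, for Arm 2 it is
$$(0,1)^T+\Omega_{2,t}^{-1}(G_t,0)^T+\tilde O(t^{-1/2}).$$

Let $g_t=(\Omega_{2,t}^{-1})_{11}G_t=\tilde O(t^{-1/4})$. Every draw prefers Arm 2 exactly when the covariate exceeds a threshold of the form $-g_t+\tilde O(t^{-1/2})$. It follows that $\Omega_{2,t}/t=\Gamma+\tilde O(t^{-1/4})$, where
$$\Gamma=\mathbb E\big[(\delta+(1-2\delta)\mathbb I\{X_1>0\})x_1x_1^T\big].$$
Given the past and the posterior draws, the probability that $A_{t+1}=2$ is therefore
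$$\tfrac12+c_1G_t/t+\tilde O(t^{-1/2}),\qquad c_1=(\tfrac12-\delta)(\Gamma^{-1})_{11}>0. \tag{12}$$

**Part 2: The learner.** Set $k=n^{1/100}$. Place grid points $t_l$ across $[n/2,3n/4]$ at spacing $\lfloor n/k^{11}\rfloor$. Call $(t_l,t_{l+1}]$ a block and $(t_l,t_l+n^{2/3}]$ a window.

Let $\bar A_l$ be the frequency of Arm 2 among training participants in window $l$. Compute
$$\hat G_l=t_l(\bar A_l-\tfrac12)/c_1,\qquad \hat x_l=|\hat G_{l+1}-\hat G_l|^{-4/3}.$$
Flag block $l$ if $\hat x_l\le2k/n$. Let $E_n$ be the set of $x$ such that $\big||x|-\hat x_l\big|\le k^{-7/4}/n$ for some flagged $l$. If more than $4k$ blocks are flagged, set $E_n=\emptyset$ instead. The learner returns
$$\hat\mu_n^{(1)}=0,\qquad \hat\mu_n^{(2)}=H\,\mathbb I_{E_n},\qquad H=\sqrt n\,k^{-3/4}.$$

The set $E_n$ has probability at most $8k^{-3/4}/n$. So for $\eta=1/25$,
$$\|\hat\mu_n^{(2)}\|_{L_{2+\eta}}^{2+\eta}\le8n^{\eta/2}k^{-9/4}\to0.$$

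**Part 3: The learner locates participants in the other fold.** Call $i$ an outlier if $|X_i|\le k^5/n$, and put $e_n=(n/k^5)^{3/4}\log^2n$. The following hold with probability tending to one.

1. No block contains two outliers, and no window contains one. The union bounds are $O(k^{-1})$ and $O(k^{16}n^{-1/3})$.
2. Starting from any grid point, partial sums of the non-outlier $\varepsilon_i$ over at most one block length are bounded by $e_n$. This follows from Freedman's inequality, since the terms are bounded by $(n/k^5)^{3/4}$ and their total conditional variance is at most $2(n/k^{11})(n/k^5)^{1/2}$.
3. At most $4k$ of the values $|X_i|$, $i\le n$, are below $3k/n$, and these are separated by at least $k^{-3/2}/n$. The expected number of closer pairs is $O(k^{-1/2})$.
4. At least $\delta k/10$ participants in the blocks have $A_i=2$ and $|X_i|\le k/n$. Each participant has conditional probability between $\delta k/n$ and $k/n$ of doing so, and Freedman's inequality applies.

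By (12), Azuma's inequality and statements 1–2, for both training folds and all $l$,
$$|\hat G_l-G_{t_l}|=O(e_n+n^{2/3}\log n)=O(e_n)$$
with probability tending to one. Thus $|\hat G_{l+1}-\hat G_l|=|X_i|^{-3/4}+O(e_n)$ if block $l$ contains an outlier $i$ on Arm 2. Otherwise it is $O(e_n)$.

Now $e_n/(n/k)^{3/4}=k^{-3}\log^2n$. So each flagged block contains an Arm 2 participant with
$$\big||X_i|-\hat x_l\big|=O(k^{-2}\log^2n/n)=o(k^{-7/4}/n).$$
Every participant in statement 4 is located in this way by both learners. By statement 3, at most $4k$ blocks are flagged, and $E_n$ contains no participants other than the located ones.

Take $\bar\mu=0$. Every nonzero $D_{n,i}$ then equals $H(1-1/q_i(2))$, which lies in $[-H/\delta,-\delta H]$. There are between $\delta k/10$ and $4k$ such terms. The $W_i$ form a bounded MDS, so with probability tending to one,
$$n(\hat\Delta_n-\Delta)\le-c\sqrt n\,k^{1/4},\qquad n\hat\sigma_n^2\le C(n+kH^2)\le Cn .$$

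The radius is $O_P(\sqrt{\log n/n})$. Hence the ratio of error to radius diverges in probability. Any intervals with the same center and asymptotically equivalent widths have coverage tending to zero, which rules out Definition 1. ∎

### A.6 Proof of Technical Lemmas

**Proof of Lemma 1.** Let $T_i$ be the record of participant $i$ if retained, and a blank symbol otherwise. For every arm $b$ and measurable $E$,
$$\mathbb P(i\text{ retained},A_i=b,O_i\in E\mid\mathcal F_{i-1})=\delta_i\,\mathbb P(O\in E).$$
So $T_i$ is independent of $\mathcal F_{i-1}$. Given retention, its arm is uniform and independent of the profile. This proves the first statement.

By successive conditioning, $(T_j)_{j>i}$ is independent of $\mathcal F_i$. The variables $(T_j)_{j<i}$ are $\mathcal F_{i-1}$-measurable, and $T_i$ is not among the generators of $\mathcal T$. This proves the second statement. ∎

**Proof of Lemma 2.** On $\{A_i=a\}$, we have $f_i(\mu)-\Delta=(R_i(a)-c_i)/q_i(a)$, where $c_i$ is a function of $(X_i,q_i)$. Take
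$$Z_i(\mu)=I_{ia}\min\{(R_i(a)-c_i)^2,1\},\qquad \sigma_0^2=\mathbb E\inf_c\mathbb E\big[\min\{(R(a)-c)^2,1\}\mid X\big].$$
The inner expectation is continuous in $c$ and tends to one as $|c|\to\infty$. Its infimum is therefore positive whenever the conditional law of $R(a)$ is nondegenerate. Assumption 1 gives $\sigma_0>0$.

Since $\mathbb EZ_i^2\le1/\delta_i$ and $\gamma<1$, the strong law gives $\liminf n^{-1}\sum_{i\le n}Z_i(\bar\mu)\ge\sigma_0^2$. Deleting $\log n$ terms removes at most $\log n/\delta_n=o(n)$. ∎

**Proof of Lemma 3.** (a) For every $\epsilon>0$,
$$\sum_i i^{-s}\mathbb E\big[Y\mathbb I\{Y>\epsilon i^{s-\gamma}\}\big]\le C_\epsilon\,\mathbb EY^{(1-\gamma)/(s-\gamma)}<\infty,$$
because $(1-\gamma)/(s-\gamma)\le p$. By a diagonal choice, the series still converges with $\epsilon$ replaced by some $\epsilon_i\downarrow0$ satisfying $\epsilon_i\le\delta/8$.

Put $\tau_i=2\epsilon_ii^s/\delta$. Let $\xi_i'$ be $\xi_i\mathbb I\{|\xi_i|\le\tau_i\}$ minus its conditional mean. We may take $t_n=2\max_{i\le n}\tau_i$, which is $o(n^s)$ and at most $n^s/2$.

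Since $1+I_{ia}+I_{i1}\le2/\delta_i$, equation (2) gives
$$\mathbb E|\xi_i''|\le6\,\mathbb E\big[Y\mathbb I\{Y>\epsilon_ii^{s-\gamma}\}\big].$$
Thus $\sum i^{-s}|\xi_i''|<\infty$ almost surely, and Kronecker's lemma proves (a).

(b) By (a), it suffices to treat $\xi'$. For $k\ge0$, let $u=\pm\rho2^{-k}$. As long as $\rho^2v_i\le4^k$, we have $|u\xi_i'|\le1/2$. The inequality $e^{x-x^2}\le1+x$ makes $\exp\sum_{m_0<i\le n}(u\xi_i'-u^2\xi_i'^2)$ a supermartingale up to the last such index.

Let $x\ge1$. By Ville's inequality, with probability at least $1-4e^{-x}$,
$$\rho\Big|\sum_{m_0<i\le n}\xi_i'\Big|\le2^{-k}\rho^2\sum_{i\le n}\xi_i'^2+2^k\{x+2\log(k+1)\}$$
for all $k$ and all $n$ with $\rho^2v_n\le4^k$. The least $k$ with $4^k\ge z_n$ bounds the right side by $Cx\sqrt{z_n}\,\ell(z_n)$. This settles the fixed regime.

That result, with $\rho=1$, gives $\sum_{i\le m}\xi_i'=O_P\{(v_m+\sum_{i\le m}\xi_i'^2)^{1/2}\log\log m\}$. In the tuned regime, (5) therefore gives $\rho\sum_{i\le m}\xi_i'=o_P(1)$, which completes the proof. ∎

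**Proof of Lemma 4.** For $\theta>0$, put $t=\theta/\sqrt x$ and $J=\{i:|d_i|>t\}$. The conditional probabilities of the events $\{i\in J\}$ sum to at most $\epsilon^2x/\theta^2$. For small $\epsilon$, the Chernoff bound for adapted indicators gives
$$\mathbb P(|J|>\eta x)\le\{e\epsilon^2/(\theta^2\eta)\}^{\eta x}.$$

The conditional means of $d_i\mathbb I\{i\notin J\}$ have absolute sum at most $\epsilon^2/t$. For small $\epsilon$, this is at most $\eta\sqrt x/2$. By Freedman's inequality, the partial sum bound fails with probability at most $2\exp\{-\eta^2x/(8\epsilon^2+3\theta\eta)\}$.

Finally, use $e^y\le1+2y$ on $[0,1]$ with $y=d_i^2\mathbb I\{i\notin J\}/t^2$. The bound on squares then fails with probability at most $\exp\{-x(\eta-2\epsilon^2)/\theta^2\}$.

Choose $\theta$ small and then $\epsilon$ small. Each of the three probabilities is at most $\eta e^{-2x}/3$ for every $x\ge1$. ∎

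**Proof of Lemma 5.** It suffices to treat one fold and obtain the conclusions with $C\eta$ in place of $\eta$.

*Ridge fit.* Let $\hat\vartheta_n$ collect the coefficients, and let $\bar\vartheta$ be those of $\bar\mu$. Apart from a penalty of order $1/n$, the normalized normal equations involve averages of variables $I_{ib}g(O_i)$ with $\mathbb E|g|^{p/2}<\infty$. Their population matrix is positive definite because $\operatorname{var}(X)$ is nonsingular.

We can write $D_{n,i}=(\hat\vartheta_n-\bar\vartheta)^Td_i$, where $d_i$ is a vector MDS with
$$|d_i|\le2(1+I_{ia}+I_{i1})(1+|X_i|),\qquad \mathbb E|d_i|^2\le Ci^\gamma.$$

Suppose $p>2$, and put $k=\min\{p/2,2\}$. By (2) and the strong law, $\hat\vartheta_n-\bar\vartheta=o(n^{-u})$ almost surely for every $u<(1-\gamma)(1-1/k)$. Now
$$1-1/k>1/2-1/p,\qquad r_n\ge n^{-(1-\gamma)(1/2-1/p)}.$$
Hence $\hat\vartheta_n-\bar\vartheta=o(r_nn^{-\epsilon})$ for some $\epsilon>0$.

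The strong law and Kronecker's lemma show that both $|\sum_{\Phi_n}d_i|$ and $(\sum_{\Phi_n}|d_i|^2)^{1/2}$ are $o(n^{(1+\gamma)/2+\epsilon})$. Therefore $\sum_{\Phi_n}D_{n,i}=o(\sqrt{v_n})$ and $\sum_{\Phi_n}D_{n,i}^2=o(v_n)$ almost surely. Take $J_n=\emptyset$.

Suppose $p=2$, so that $\gamma=0$. For integrable $g$, we have $|g(O_i)|\le i$ eventually, and $\sum i^{-2}\mathbb E[g^2\mathbb I\{|g|\le i\}]<\infty$. Applying (2) and the strong law to the truncated terms gives $\hat\vartheta_n\to\bar\vartheta$ almost surely.

Also $\sum_{i\le n}|d_i|^2=O(n)$. Lemma 3(b), applied to each coordinate, gives
$$\sup_{n\ge m}\frac{\rho|\sum_{\Phi_n}d_i|}{\ell(y_n)\sqrt{y_n}}=O_P(1).$$
Again $J_n=\emptyset$ works.

*Thinned fit.* Let $h_j$ be the fit used for $2^j\le n<2^{j+1}$, minus $\bar\mu$. Only $j$ with $2^{j+1}>m$ matter. Replace $h_j$ by zero if $\|h_j\|>\epsilon r_{2^j}$. With probability tending to one, this changes none of these fits.

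By Lemma 1, $D_i(h_j)$ is an MDS over the evaluation fold in the filtration $\mathcal F_i\vee\mathcal T$. By (3), its total conditional variance through time $k$ is at most
$$C\epsilon^2v_{2^j}(k/2^j)^{1+\gamma}. \tag{13}$$

First consider the terms $i\le m_0$. Apply Markov's inequality with (13) and sum over $j$. Except with probability $C\epsilon^2/\eta^2$, their absolute sum is at most $\eta\sqrt{v_{2^j}}$ and their sum of squares is at most $\eta v_{2^j}$, for all relevant $j$.

For the terms $m_0<i<2^{j+1}$, condition on $\mathcal F_{m_0}\vee\mathcal T$. This fixes $\rho$ and every $h_j$. There are two cases.

- If $\rho^2v_{2^j}\le1$, take an empty exceptional set. Doob's and Markov's inequalities bound the failure probability by $C\epsilon^2\rho^2v_{2^j}/\eta^2$. These bounds sum to at most $C\epsilon^2/\eta^2$.
- If $\rho^2v_{2^j}>1$, apply Lemma 4 to $\rho D_i(h_j)/\sqrt{y_{2^j}}$ with $x=\ell(y_{2^j})$. For small $\epsilon$, the failure probability is at most $\eta(\log y_{2^j})^{-2}$. Since $\rho^2v_{2^j}$ at least doubles with $j$, these bounds sum to at most $C\eta$.

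Taking $\epsilon$ small completes the proof. ∎

## References

Bibaut, A., Kallus, N., and Lindon, M. (2022). Near-optimal non-parametric sequential tests and confidence sequences with possibly dependent observations. arXiv:2212.14411.

Cook, T., Mishler, A., and Ramdas, A. (2024). Semiparametric efficient inference in adaptive experiments. *Causal Learning and Reasoning*, 1033–1064.

Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3:100–118.

Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems*, 3:230–261.

Guo, Y. and Xu, Z. (2026). Statistical inference for misspecified contextual bandits. arXiv:2606.22639.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

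Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS*, 118:e2014602118.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49:1055–1080.

Kanrar, R., Li, C., Ghodsi, Z., and Gamalo, M. (2025). Risk-inclusive contextual bandits for early phase clinical trials. arXiv:2507.22344.

Kato, M., Yasui, S., and McAlinn, K. (2021). The adaptive doubly robust estimator for policy evaluation in adaptive experiments and a paradox concerning logging policy. arXiv:2010.03792.

Li, H. H. and Owen, A. B. (2024). Double machine learning and design in batch adaptive experiments. arXiv:2309.15297.

Li, L., Chu, W., Langford, J., and Wang, X. (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 297–306.

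Li, X. and Zhao, A. (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.

Liang, B. and Bojinov, I. (2023). An experimental design for anytime-valid causal inference on multi-armed bandits. arXiv:2311.05794.

Molitor, D. and Gold, S. (2025). Anytime-valid inference in adaptive experiments: covariate adjustment and balanced power. arXiv:2506.20523.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41:1410–1429.

Saco, G. (2026). Fixed-horizon self-normalized inference for adaptive experiments via martingale AIPW/DML with logged propensities. arXiv:2602.15559.

Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H., and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. *Annals of Statistics*, 52:2613–2640.
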